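# Structure of Optimal Rest, Fidelity and Routing Policies for Human-in-the-loop Queues with Log-concave Performance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study queues serviced by human operators whose speed depends on a cognitive state that rises with work and falls with rest. In our model this state moves at a constant, action-dependent rate, work can be interrupted and shared, and an operator can be kept engaged on practice tasks. When the performance (Yerkes–Dodson) curve is log-concave, a change of variable makes the stochastic control problem convex. We obtain three results, valid at every load, holding cost and discount rate. First, the optimal value is unimodal in the cognitive state. For one operator with Poisson arrivals of one task type, the choice between equally tiring fidelity levels is a threshold in the backlog, up to ties. Second, if this operator has one fidelity level, cannot skip, and has a strictly log-concave curve, she rests above and works below a switching curve that is nonincreasing in the backlog. Third, among identical operators with heterogeneous tasks, giving the most tiring work to the freshest operator loses nothing on any sample path. Log-concavity is necessary for the third result. For unimodal curves, log-concavity beyond the peak is necessary for the second.

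## 1 Introduction

A baggage screener, or the supervisor of a group of robots, is a server whose speed depends on her recent past. Sustained work tires her and a long pause lowers her alertness, so she performs best at an intermediate cognitive state [2]. A decision support system must decide when she rests, how carefully she works and, in a team, who receives which task. Such advice is easier to trust and to tune when it obeys a simple rule.

Gupta and Srivastava [1] formulated this problem for one operator. They proved that the optimal policy has thresholds in the queue length, provided that the queue does not empty and that the mean durations of the actions satisfy a gap condition involving the discount factor. They also observed numerically that the optimal value is unimodal in the cognitive state, and they left open the routing of heterogeneous tasks in a team.

We ask which property of the operator herself produces structure, whatever the load, the costs and the discount rate. In the model below, the relevant property is log-concavity of the performance curve. We contribute (i) an exact convex reformulation, which yields unimodality and fidelity thresholds, (ii) the structure of the optimal rest policy for a queue that is allowed to empty, (iii) a routing rule for teams that is optimal on every sample path, and (iv) converses showing that unimodal performance alone gives neither (ii) nor (iii).

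Our model is not a special case or a generalization of the one in [1]. We replace the cognitive Markov chain by its drift, treat work as divisible, let skipping take no operator time, and allow practice tasks. We make no claim about the semi-Markov model itself.

Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 gives examples and intuition. Section 5 contains the theorems, with longer proofs deferred to the appendices, and Section 6 concludes.

## 2 Related Work

Savla and Frazzoli [3] introduced a queue with deterministic cognitive dynamics and showed that a fixed threshold on the server state maximizes throughput. Lin, La and Martins [4] proved a counterpart for Markov servers. These results concern stability. In contrast, we optimize a cost that includes delay, and the threshold may depend on the backlog. Bastopcu and Ulukus [5] schedule work and rest for a given set of tasks under bounds on utilization.

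Monotone policies for controlled queues are usually obtained by propagating submodularity [6], and they prescribe more service as the queue grows. Our rest threshold moves the other way. Kaufman and Lewis [7] studied a deteriorating server with repair. They proved monotonicity in the server state and showed that monotonicity in the queue length can fail. To our knowledge, monotonicity in both variables at all loads has not been proved for a server with unimodal performance and gradual recovery.

Several of our tools have precedents. Relaxing a concave capacity constraint is familiar from traffic control [8]. With an infinite backlog, the rest problem becomes a most-rapid-approach problem in the sense of Spence and Starrett [9]. The propagation of subgradients in Lemma 2 is in the spirit of Rockafellar and Wolenski [10]. Our routing proof adapts the balancing arguments used for shortest-queue and longest-queue policies [11, 12].

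## 3 Background and Problem Formulation

### 3.1 Problem Setup

A team of $n$ identical operators services $d$ types of tasks. An operator may **work** on a type at a chosen fidelity level, **practice** on synthetic tasks, or **rest**. Practice affects her like the corresponding work but has no output. The system may also **skip** waiting work at a bounded rate.

### 3.2 Mathematical Modeling

The model has five components.

(i) The state consists of the backlogs $q\in\mathbb R_{\ge0}^d$, measured in unfinished work, and the cognitive states $x\in\mathbb R^n$. The cumulative arrivals $A_j(t)$ are exogenous and nondecreasing, with $\mathbb E\int_0^\infty e^{-\beta t}A_j(t)\,dt<\infty$. Here $\beta>0$ is the discount rate.

(ii) The performance curve $\varphi:\mathbb R\to(0,\infty)$ is bounded and continuously differentiable.

(iii) There are finitely many working actions $a$. Each has a task type, a speed $\mu_a>0$, a reward $r_a\ge0$ per unit of work, and a cognitive drift $f_a>0$. Each has a practice version with the same drift and zero speed. Rest has zero speed and drift $-b<0$. Practice and rest can be mixed so that their drifts cancel. We call this mixture **holding** and count it as an action of drift zero.

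(iv) Operator $i$ gives a share $u_{ia}\ge0$ of her time to action $a$, with $\sum_a u_{ia}=1$. Type $j$ is skipped at a rate $k_j\in[0,\bar k]$, where $0\le\bar k<\infty$. Thus
$$
\dot x_i=\sum_a f_au_{ia},\qquad
dq_j=dA_j-\Big(k_j+\sum_i\sum_{a\text{ of type }j}\mu_a\varphi(x_i)u_{ia}\Big)dt .
$$
A policy is a nonanticipating choice of $(u,k)$ that keeps $q\ge0$.

(v) With holding costs $c_j>0$, the optimal value is
$$
V(q,x)=\sup\ \mathbb E\int_0^\infty e^{-\beta t}\Big(\sum_{i,a}r_a\mu_a\varphi(x_i)u_{ia}-\sum_jc_jq_j\Big)dt .
$$

Statements about the actions of a policy hold almost surely and at almost every time.

**Remark 1.** If $\varphi$ is nonincreasing, so that there is fatigue but no boredom, practice is never needed. An operator can produce the same real output and rest for the remaining time. Her cognitive state is then never higher, so this plan remains feasible.

### 3.3 Solving for an Optimal Policy

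We replace each cognitive state by
$$
y=\int_0^x\varphi(w)\,dw,\qquad \psi(y):=\varphi(x),\qquad\text{so that}\qquad \psi'(y)=\frac{\varphi'(x)}{\varphi(x)}. \tag{1}
$$
The variable $y$ ranges over an open interval $I$, and $\psi$ is concave exactly when $\varphi$ is log-concave. Write $J(q,y)=-V(q,x)$. We call $v_{ia}=\varphi(x_i)u_{ia}$ the *volume* of action $a$, and $\psi(y_i)$ the *capacity* of operator $i$.

Suppose that $n=d=1$ and that tasks arrive as a Poisson process of rate $\lambda$, with independent sizes distributed as $W$. Put
$$
X=(q,y),\qquad \alpha=\beta+\lambda,\qquad \ell(X)=cq+\lambda\,\mathbb E J(q+W,y).
$$
Conditioning on the first arrival gives, for every $T>0$,
$$
J(X(0))=\min\Big\{\int_0^Te^{-\alpha t}\Big(\ell(X)-\psi(y)\sum_ar_a\mu_au_a\Big)dt+e^{-\alpha T}J(X(T))\Big\}, \tag{2}
$$
where the minimum is over feasible paths without arrivals. This is the usual dynamic programming principle for piecewise deterministic processes [13]. Minimizers exist because the controls enter linearly and range over a compact convex set. Optimal policies are those that follow such *optimal paths* between arrivals.

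## 4 Illustrations

The bell curve $\varphi(x)=e^{-x^2/2}$ and the fatigue curve $\varphi(x)=1/(1+e^x)$ are strictly log-concave. The curve $1+e^{-x^2}$ is unimodal but is not log-concave beyond its peak.

The following heuristic explains the role of log-concavity. Compare a short spell of work followed by a short rest with the same two spells in reverse order. Both plans end in the same cognitive state. Working first delivers the output sooner, but at a higher cognitive state. If $p=\partial J/\partial q$, resting first is better to leading order when
$$
-\,b\,\frac{\varphi'(x)}{\varphi(x)}>\frac{c+\beta r}{r+p}.
$$
The left side is nondecreasing in $x$ exactly when $\varphi$ is log-concave. The right side falls with the backlog if $J$ is convex, and it tends to $\beta$. This suggests a rest threshold that decreases to
$$
x_\beta:=\sup\{x:\ b\,\varphi'(x)/\varphi(x)\ge-\beta\}.
$$
For the bell curve, $x_\beta=\beta/b$. The comparison ignores that the operator cannot reach a desired state at once and that arrivals move her target. Lemma 3 accounts for both effects.

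## 5 Structural Properties of the Optimal Policy

We use the following assumptions.

- **(A1)** $\log\varphi$ is concave.
- **(A2)** There is one operator and one task type. Arrivals are Poisson with rate $\lambda\ge0$, and the task sizes are i.i.d. in a compact subset of $(0,\infty)$.
- **(A3)** There is one working action, $\bar k=0$, and $\log\varphi$ is strictly concave.

None of them restricts the load, the costs or the discount rate.

**Theorem 1 (*Value function and fidelity thresholds*).** *Assume (A1).*

*(i) $V$ is jointly concave in $(q,y)$. In particular, it is unimodal (quasi-concave) in each cognitive state.*

*(ii) Assume also (A2), and let $H$ and $N$ be working actions with $\mu_H<\mu_N$. On each line in the $(q,y)$-plane with direction $(\mu_N-\mu_H,\ f_H-f_N)$, there are thresholds $0\le q^-\le q^+\le\infty$ with the following property. Optimal policies do not use $N$ where $0<q<q^-$ and do not use $H$ where $q>q^+$. Strictly between the thresholds, the two actions tie in (3) below. If $f_H=f_N$, these lines are the lines of constant cognitive state.*

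*(iii) Under (A2), each cognitive state likewise has a threshold in $q$ below which nothing is skipped and above which skipping is at full rate, up to an interval of ties.*

A *monotone rest rule* is a policy that, whenever $q>0$,
$$
\text{works full time if } x<x^*(q),\qquad \text{rests if } x>x^*(q),
$$
for some nonincreasing function $x^*$ with values in $[-\infty,\infty]$.

**Theorem 2 (*Structure of the optimal rest policy*).** *Under (A1)–(A3), there is a continuous nonincreasing function $x^*:(0,\infty)\to[x_\beta,\infty]$ such that every optimal policy is a monotone rest rule with threshold $x^*$. Moreover, $x^*(q)\to x_\beta$ as $q\to\infty$.*

Thus a longer queue is never a reason to postpone a rest.

Call a team policy *freshest-first* if operators in equal states use equal shares and, whenever $x_i<x_l$, every action used by $i$ has a drift at least as large as every action used by $l$.

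**Theorem 3 (*Optimal routing*).**

*(i) Assume (A1). For every policy there is a freshest-first policy with the same total volume of each working action and the same skipping rates, on every sample path. The two policies therefore have the same backlogs and rewards.*

*(ii) If (A1) fails, this statement fails already for two operators and two working actions with different drifts.*

**Remark 2.** If the operators start in a common state, a freshest-first policy keeps them together. The team then acts as one operator with speeds $n\mu_a$, and Theorems 1 and 2 apply to it under their remaining assumptions.

**Theorem 4 (*Limits of the rest threshold*).** *Assume (A2) and $\bar k=0$. In each case below, no monotone rest rule is optimal from all initial states.*

*(i) There is one working action, $\varphi$ is any unimodal curve with a peak $x_p$ such that $\log\varphi$ is not concave on $[x_p,\infty)$, and the drifts and discount rate are suitably chosen.*

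*(ii) The curve is $\varphi(x)=e^{-x^2/2}$, there are no arrivals, and there are two working actions with equal drifts and suitably chosen parameters.*

The proofs rest on four lemmas.

**Lemma 1 (*Hidden convexity*).** *Under (A1), $J$ is finite and convex. If (A2) also holds, then for $0\le q_1<q_2$,*
$$
-\max_a r_a\ \le\ \frac{J(q_2,y)-J(q_1,y)}{q_2-q_1}\ \le\ \frac c\beta .
$$

*Proof.* See Appendix A. $\square$

Under (A2), set $J=+\infty$ for $q<0$. For a subgradient $\xi=(p,\eta)\in\partial J(X)$, define
$$
G_a(\xi)=\mu_a(r_a+p)-f_a\eta,\qquad G(\xi)=\max_aG_a(\xi). \tag{3}
$$
Since holding is available, $G\ge0$. A hat denotes an average over $W$ of subgradients at the post-arrival state, so that $(\hat p,\hat\eta)\in\mathbb E\,\partial J(q+W,y)$.

**Lemma 2 (*Marginal costs along optimal paths*).** *Assume (A1) and (A2).*

*(i) If $q>0$ and $\xi\in\partial J(X)$, then $\psi(y)G(\xi)\le\ell(X)-\alpha J(X)$.*

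*(ii) Take an optimal path on $[0,T]$ with $q(0)>0$, and any $\xi_0\in\partial J(X(0))$. There is an absolutely continuous costate $\xi(t)\in\partial J(X(t))$ with $\xi(0)=\xi_0$ and*
$$
\dot p=\alpha p-c-\lambda\hat p,\qquad \dot\eta=\alpha\eta-\lambda\hat\eta+\psi'(y)G(\xi). \tag{4}
$$
*Only maximizers in (3) are used. Also, $k=0$ when $p<0$ and $k=\bar k$ when $p>0$.*

*Proof.* See Appendix B. $\square$

Under (A3), integration by parts shows that the objective equals a constant minus $(c+\beta r)\,\mathbb E\int e^{-\beta t}q\,dt$. We may therefore take $r=0$ and $c=1$. After rescaling $x$ and $\varphi$, we may also take $b=1$ and $\mu=1+f$. Put
$$
z=q+y,\qquad s=\eta-p .
$$
Work and rest both give $\dot z=-\psi(y)$. If $p>0$, then $G=p+\max(s,-fs)$. Rest is then the only maximizer when $s>0$, and work is the only maximizer when $s<0$.

**Lemma 3 (*Monotone incentive to rest*).** *Assume (A1)–(A3), normalized as above. At states with positive backlog, and for all choices of subgradients, $p>0$ and the following hold:*

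*(i) $s\le0$ if $x\le x_\beta$;*

*(ii) $s_1<s_2$ if $z_1=z_2$ and $y_1<y_2$;*

*(iii) $s_1^+\le s_2^+$ if $z_1<z_2$ and $y_1\le y_2$.*

*Proof.* See Appendix C. $\square$

**Lemma 4 (*Balancing*).** *Assume (A1). Given any policy, there is a freshest-first policy from the same initial state with the same total volume of every action other than holding. At all times, its vector $y$ is majorized by that of the given policy.*

*Proof.* See Appendix D. $\square$

*Proof of Theorem 1.* Part (i) follows from Lemma 1, because $y$ increases with $x$. For (ii), note that
$$
G_H(\xi)-G_N(\xi)=\text{const}-\big\langle\xi,\ (\mu_N-\mu_H,\ f_H-f_N)\big\rangle .
$$
Since $\partial J$ is monotone, this difference is nonincreasing along each stated line, for any choice of subgradients. It is therefore positive, then zero, then negative, where any of these ranges may be empty. Lemma 2(ii) gives the claim. Part (iii) follows in the same way, because $p$ is nondecreasing in $q$. $\square$

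*Proof of Theorem 2.* Let $x^*(q)$ be the infimum of those $x$ for which some subgradient at backlog $q$ and cognitive state $x$ has $s>0$. Lemma 3(i) gives $x^*\ge x_\beta$. By Lemma 3(iii), $x^*$ is nonincreasing, and all subgradients have $s>0$ when $x>x^*(q)$.

Suppose that some subgradient at $(q,y)$ has $s\ge0$. For small $\delta>0$, Lemma 3(ii) gives $s>0$ at $(q-\delta,y+\delta)$. Lemma 3(iii) then gives $s>0$ at $(q,y+\delta)$, so $x\ge x^*(q)$. Hence all subgradients have $s<0$ when $x<x^*(q)$, and Lemma 2(ii) yields the rest rule.

Since $\partial J$ is upper semicontinuous, the set where all subgradients have $s>0$ and the set where all have $s<0$ are open. They therefore equal $\{x>x^*(q)\}$ and $\{x<x^*(q)\}$, so $x^*$ is continuous.

It remains to find the limit when $x_\beta<\infty$. If $v_P$ is the volume of practice, then $dz=dA-(\psi(y)-\mu v_P)\,dt$. Since $q=z-y$,
$$
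J=\frac z\beta+\frac{\lambda\mathbb EW}{\beta^2}-\sup\ \mathbb E\int_0^\infty e^{-\beta t}\Big(\Psi(y)-\frac{\mu v_P}{\beta}\Big)dt,\qquad \Psi(y)=y+\frac{\psi(y)}\beta .
$$
The function $\Psi$ has its unique maximum at the point $y_\beta$ corresponding to $x_\beta$. From a fixed $y>y_\beta$, the supremum falls short of $\Psi(y_\beta)/\beta$ by at least a positive amount independent of $z$. From $y_\beta$, it tends to $\Psi(y_\beta)/\beta$ as $z\to\infty$, because work and rest can keep the operator there until the queue empties. Hence $J(z-y,y)>J(z-y_\beta,y_\beta)$ for large $z$. By convexity, $s>0$ at $(z-y,y)$. $\square$

*Proof of Theorem 3.* Part (i) is Lemma 4. For (ii), use (1) to choose $y_1<y_2$ with $\psi'(y_1)<\psi'(y_2)$. Start there with positive backlogs. Let operator 1 use $N$ and operator 2 use $H$ full time, where $f_H>f_N$.

Suppose that a freshest-first policy, with states $\tilde y_i$, matches these volumes. Its total capacity must be at least the original one. The two capacities differ by $O(t)$, so all other actions have volume $O(t)$.

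For small $t$, either operator 1 uses no $N$ or operator 2 uses no $H$. In both cases operator 1 carries a volume of $H$ that is bounded away from zero. Thus $\tilde y_1-y_1\ge\kappa t$ for some $\kappa>0$, while $\tilde y_1+\tilde y_2=y_1+y_2+O(t^2)$. The new total capacity minus the original one is
$$
\big(\psi'(y_1(0))-\psi'(y_2(0))\big)(\tilde y_1-y_1)+o(t)<0,
$$
a contradiction. $\square$

*Proof of Theorem 4.* See Appendix E. $\square$

## 6 Conclusions and Future Directions

With deterministic cognitive drift, divisible work and practice tasks, a log-concave performance curve makes the control of a human-in-the-loop queue convex. It yields a unimodal value function, fidelity thresholds and a routing rule that needs no knowledge of arrivals or costs. Under (A1)–(A3), the optimal rest policy at positive backlog is described by one monotone curve. Since log-concavity concerns the operator alone, it could be tested on measured service speeds.

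Two questions remain open. The first is whether Theorem 2 survives the birth–death noise and indivisible tasks of [1], which our convexity argument does not cover. The second is the exact shape of the rest region with several fidelity levels, where Theorem 4(ii) rules out a monotone threshold in general.

## A Proof of Lemma 1 [*Hidden convexity*]

By (1), $\dot y_i=\sum_af_av_{ia}$. The backlogs and the reward are also affine in the initial state and $(v,k)$. The only nonlinear constraint is $\sum_av_{ia}=\psi(y_i)$. We may replace it by
$$
\sum_av_{ia}\le\psi(y_i),
$$
because unused capacity can be spent on holding, which affects neither state nor reward. The shares are then recovered as $u_{ia}=v_{ia}/\psi(y_i)$.

Take two initial states and two policies driven by the same arrivals. Since $\psi$ is concave, any convex combination of their processes $(v,k)$ is feasible from the corresponding combination of initial states. It is nonanticipating and earns the same combination of rewards. Hence $J$ is convex. It is finite because volumes are bounded and discounted arrivals are integrable.

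For the upper bound, the system with backlog $q_2$ copies a policy for $q_1$ and never services the excess. For the lower bound, the system with backlog $q_1$ copies a policy for $q_2$. Whenever its queue is empty, it substitutes practice for work and omits skipping. Its backlog is never larger, and it forgoes at most $q_2-q_1$ units of work. $\square$

## B Proof of Lemma 2 [*Marginal costs along optimal paths*]

(i) At a point where $J$ is differentiable, use action $a$ for a short time in (2). This gives $\psi G_a(\nabla J)\le\ell-\alpha J$. At an interior point, every subgradient is a convex combination of limits of gradients, so the inequality extends.

(ii) The path minimizes the cost in (2) minus $\langle\xi_0,X(0)\rangle$, with the initial point left free. Between arrivals $q$ is nonincreasing, so the state constraint reduces to $q(T)\ge0$. Because $W$ is bounded away from zero, $\ell$ is finite and convex in a neighbourhood of the path. By Lemma 1, $J$ agrees near $X(T)$, on $q\ge0$, with a Lipschitz convex function.

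We apply the nonsmooth maximum principle [14, Theorem 22.26] in the following form. Suppose that the control set is compact, the dynamics $F$ and running cost $L$ are locally Lipschitz in the state, the endpoint cost $g$ is locally Lipschitz, and the endpoint set $E$ is closed. Then a minimizer admits $\nu\in\{0,1\}$ and an absolutely continuous $\pi$, not both zero, such that:

- the control minimizes $\langle\pi,F\rangle+\nu L$ almost everywhere;
- $-\dot\pi$ lies in the generalized gradient of this expression with respect to the state;
- $(-\pi(0),\pi(T))\in\nu\,\partial g+N_E$.

Here $\pi(0)=\nu\xi_0$. If $\nu=0$, the adjoint equation is linear and homogeneous, which forces $\pi\equiv0$. So $\nu=1$. Put $\xi=e^{\alpha t}\pi$. Since $\partial\ell=(c,0)+\lambda\mathbb E\,\partial J(q+W,y)$, we obtain (4), the stated choice of actions, and $\xi(T)\in\partial J(X(T))$.

To treat intermediate times, let $\tilde X$ be any feasible path on $[t,T]$. Let $L$ and $\tilde L$ now denote the undiscounted running costs of the two paths. By (4) and the maximality of the chosen actions,
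$$
\tilde L-L+e^{\alpha\tau}\frac{d}{d\tau}\Big(e^{-\alpha\tau}\langle\xi,\tilde X-X\rangle\Big)\ \ge\ G(\xi)\big(\psi(y)+\psi'(y)(\tilde y-y)-\psi(\tilde y)\big)\ \ge\ 0 .
$$
The first inequality also uses the convexity of $\ell$. The second uses $G\ge0$ and the concavity of $\psi$. Multiply by $e^{-\alpha\tau}$, integrate, use $\xi(T)\in\partial J(X(T))$, and minimize over paths from $\tilde X(t)$. The result is
$$
J(\tilde X(t))-J(X(t))\ge\langle\xi(t),\tilde X(t)-X(t)\rangle .\qquad\square
$$

## C Proof of Lemma 3 [*Monotone incentive to rest*]

**Preliminaries.** In the copying argument of Appendix A, the gap between the two backlogs closes at a bounded rate. Hence $J(q,y)>J(0,y)$ for $q>0$, and convexity gives $0<p\le1/\beta$ there.

Also, $J\ge q/\beta-\mu\sup\varphi/\beta^2$, so Lemma 2(i) gives $\psi G\le(\lambda\mathbb EW+\mu\sup\varphi)/\beta$. Therefore
$$
D:=\psi(y)\,s
$$
is bounded over all states with $q>0$ and all subgradients.

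Along a costate with $p>0$, we have $s\dot y=-\psi\max(s,-fs)$. Hence (4) gives
$$
\dot D=\alpha D+\psi(y)B,\qquad B:=1+\psi'(y)p-\lambda\hat s, \tag{5}
$$
where $\hat s=\hat\eta-\hat p$.

We repeatedly use the following *growth argument*. If $R(0)>\lambda m/\alpha$, and $\dot R\ge\alpha R-\lambda m$ as long as $R>\lambda m/\alpha$, then
$$
R(t)-\lambda m/\alpha\ \ge\ \big(R(0)-\lambda m/\alpha\big)e^{\alpha t}.
$$
The horizon in Lemma 2 is arbitrary, so this is impossible when $R$ has a uniform bound.

Finally, in the variables $(z,y)$, monotonicity of $\partial J$ reads
$$
(p_2-p_1)(z_2-z_1)+(s_2-s_1)(y_2-y_1)\ge0 . \tag{6}
$$
This holds also at zero backlog.

**Step 1: proof of (i).** Let $m$ be the supremum of $D^+$ over states with $q>0$ and $x\le x_\beta$. In this region $\psi'\ge-\beta$, so $1+\psi'p\ge0$ and $\psi B\ge-\lambda m$. While $D>0$ the operator rests, and the path stays in the region. The growth argument gives $m\le\lambda m/\alpha$. Since $\lambda<\alpha$, we get $m=0$. In particular,
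$$
s>0\quad\text{implies}\quad\psi'(y)<0. \tag{7}
$$

**Step 2: proof of (ii).** Take two states with positive backlogs and different values of $y$, and average any two policies as in Appendix A. On a short initial interval that does not depend on the policies, no queue can empty and the two values of $y$ stay apart. By strict concavity of $\psi$, the unused capacity on this interval is bounded below by a positive constant.

Spend this capacity on real work and rest instead of practice and rest. Later, substitute practice for work whenever the queue is empty. The path of $y$ is unchanged, and the cost falls by at least a fixed positive amount. Hence $J$ is strictly convex along lines of constant $z$, which is (ii).

**Step 3: an estimate on $B$.** Let $\Delta$ be the supremum of $\psi(y)(s_1^+-s_2^+)$ over all $y$, all $0<q_1<q_2$, and all subgradients at $(q_1,y)$ and $(q_2,y)$. It is finite and nonnegative. Define the quadrant
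$$
\mathcal Q(X_1)=\{X_2:\ q_2>0,\ z_2>z_1,\ y_2\ge y_1\}.
$$
Moving first at constant $y$ and then at constant $z$ gives
$$
s_2^+\ge s_1^+-\Delta/\psi(y_1)\qquad\text{for }X_2\in\mathcal Q(X_1). \tag{8}
$$
So (iii) follows once $\Delta=0$. We first prove the following.

*Claim. Suppose that $s_1>0$ at $X_1$, and that some subgradient in $\mathcal Q(X_1)$ has $s<0$. Then $\psi(y_1)B_1\ge-\lambda\Delta$ for every choice of $\hat s_1$.*

Suppose not. Let $m>0$ be the supremum of $-D$ over $\mathcal Q(X_1)$. Follow an optimal path $X_2(t)$ and its costate from a point of this quadrant at which $-D_2>\lambda m/\alpha$.

While $D_2<0$ and the path is in the quadrant, (6) gives $p_2\ge p_1>0$. With (7) and the concavity of $\psi$, this gives $\psi'(y_2)p_2\le\psi'(y_1)p_1$. For every task size $W$, the point $X_2+(W,0)$ lies in both $\mathcal Q(X_1+(W,0))$ and $\mathcal Q(X_1)$. We bound the positive part of $s$ there by (8) and the negative part by the definition of $m$. Averaging over $W$ gives
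$$
\hat s_2\ge\hat s_1-\Delta/\psi(y_1)-m/\psi(y_2).
$$
Consequently,
$$
B_2\le B_1+\frac{\lambda\Delta}{\psi(y_1)}+\frac{\lambda m}{\psi(y_2)}<\frac{\lambda m}{\psi(y_2)} .
$$
By (5), $R=-D_2$ satisfies $\dot R\ge\alpha R-\lambda m$.

The path cannot leave the quadrant while $D_2<0$. The operator is working, so $y_2$ increases. At $z_2=z_1$, (6) would give $s_2\ge s_1>0$. At $q_2=0$ with $z_2>z_1$, we would have $p_2\ge p_1>0$ and $s_2<0$. By continuity of the costate, real work would remain the only maximizer for a further positive time, which is infeasible. The growth argument now gives a contradiction and proves the claim.

**Step 4: $\Delta=0$.** Suppose that $\psi(y)(s_1^+-s_2^+)>\lambda\Delta/\alpha$ for subgradients at $(q_1,y)$ and $(q_2,y)$, where $0<q_1<q_2$. Follow optimal paths and costates from both points.

Let $X^R(t)$ be the path of pure rest from the first point. The first optimal path coincides with it as long as $D_1>0$. The quadrants $\mathcal Q(X^R(t))$ increase with $t$. Let $t_1\in[0,\infty]$ be the infimum of the times at which this quadrant contains a point having a subgradient with $s<0$.

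For $t<t_1$, all subgradients in the quadrant have $s>0$. Indeed, by (ii), a point with $s\le0$ has points with $s<0$ just below it on its line of constant $z$. Every later quadrant contains such points, which would force $t_1\le t$.

Thus the second path rests until $t_1$. While the first path also rests, the two have the same $y$. We then have $p_1\le p_2$ by convexity, $\psi'(y)<0$ by (7), and $\psi(y)(\hat s_1-\hat s_2)\le\Delta$ because the values averaged in $\hat s_2$ are positive. By (5),
$$
\frac d{dt}(D_1-D_2)\ge\alpha(D_1-D_2)-\lambda\Delta .
$$
So $D_1-D_2$ stays above $\lambda\Delta/\alpha$. Since $D_2>0$, the first path does keep resting before $t_1$.

After $t_1$, the claim gives $\dot D_1\ge\alpha D_1-\lambda\Delta$ as long as $D_1>0$. Combining the two periods, we obtain for all $t$
$$
D_1(t)-\frac{\lambda\Delta}\alpha\ \ge\ \Big(D_1(0)-D_2(0)^+-\frac{\lambda\Delta}\alpha\Big)e^{\alpha t}.
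$$
This contradicts the boundedness of $D$. Hence $\Delta\le\lambda\Delta/\alpha$, and so $\Delta=0$. $\square$

## D Proof of Lemma 4 [*Balancing*]

Fix a sample path. Let $v_a(t)$ be the total volumes under the given policy, with $v_R$ that of rest. Define
$$
\Phi_t(C,C')=\max\Big\{\sum_{f_a>0}f_aw_a:\ 0\le w_a\le v_a(t),\ \sum_{f_a>0}w_a\le C\Big\}-b\,\big(v_R(t)-C'\big)^+ .
$$
This function is nondecreasing and Lipschitz in $(C,C')$, uniformly in $t$. Under the given policy, a group of operators with capacity $C$, whose complement has capacity $C'$, satisfies $\sum\dot y_i\le\Phi_t(C,C')$.

Sort the given states as $y_1\le\dots\le y_n$, and put $Y_j=\sum_{i\le j}y_i$ and $C_j=\sum_{i\le j}\psi(y_i)$. Then, almost everywhere,
$$
\dot Y_j\le\Phi_t(C_j,C_n-C_j). \tag{9}
$$

We construct sorted states $\tilde y$ with the same initial values. Operators in equal states form a cluster, and clusters that meet merge permanently. Call $j$ a *cut* if $j$ and $j+1$ lie in different clusters. We impose $\tilde Y_n=Y_n$ and, at every cut,
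$$
\dot{\tilde Y}_j=\Phi_t(\tilde C_j,\tilde C_n-\tilde C_j). \tag{10}
$$
Between the at most $n-1$ mergers, this is a differential equation that is measurable in time and locally Lipschitz in the state. Its solution is unique and nonanticipating.

Put $E_j=Y_j-\tilde Y_j$ and $e=\max_{0\le j\le n}E_j$, noting that $E_0=E_n=0$. As a function of $j$, $Y_j$ is convex and $\tilde Y_j$ is affine on each cluster. Hence, if $e>0$, the maximum is attained at a cut $j$.

Concavity gives $\psi(y_i)-\psi(\tilde y_i)\le\psi'(\tilde y_i)(E_i-E_{i-1})$. We sum by parts, using $E_i\le e=E_j$ and the monotonicity of $\psi'$, to obtain
$$
C_j-\tilde C_j\le\psi'(\tilde y_1)\,e,\qquad (C_n-C_j)-(\tilde C_n-\tilde C_j)\le-\psi'(\tilde y_n)\,e .
$$
By (9) and (10), $\dot e\le Me$ almost everywhere, for a constant $M$, as long as $\tilde y$ stays in a compact subset of $I^n$. Since $e(0)=0$, Gronwall's inequality gives $e\equiv0$.

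Thus $\tilde y$ is majorized by $y$. Its entries stay in $[y_1,y_n]$, so the solution exists for all time. Concavity also gives $\tilde C_n\ge C_n$.

Now arrange the volumes along $[0,\tilde C_n]$ in order of decreasing drift, counting the surplus as holding. Give consecutive pieces to the clusters, from the freshest to the most tired, according to their capacities. Share each piece equally within its cluster. This allocation is freshest-first and produces exactly (10). $\square$

## E Proof of Theorem 4 [*Limits of the rest threshold*]

**(i)** Choose a compact interval starting at $x_p$ on which $\log\varphi$ is not concave. Its least concave majorant there contains a chord over some $[x_0,x_2]$, of slope $-\kappa\le0$, that lies strictly above $\log\varphi$ at some $x_1\in(x_0,x_2)$.

Take $b=1$ and $\beta$ slightly larger than $\kappa$. Then $g(x)=e^{\beta x}\varphi(x)$ satisfies
$$
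g(x_1)<g(x_0),\qquad \sup_{x\le x_1}g(x)<g(x_2). \tag{11}
$$
Optimal policies maximize the discounted volume of real work, which we denote by $O$. We choose the working drift $f$ small and then let $q\to\infty$. Consider a monotone rest rule, and put $x_\infty=\lim_{q\to\infty}x^*(q)$.

If $x_\infty\ge x_1$, start at $x_1$. The state stays at or above $x_1$ until the queue empties, so $\limsup_q O\le\varphi(x_1)/\beta$. Resting down to $x_0$ and then working gives $e^{-\beta x_1}g(x_0)/\beta$ in the limit $f\to0$. By (11), this is larger.

If $x_\infty<x_1$, start at $x_2$. For large $q$, the rule first rests for a time of at least $x_2-x_1$. Writing $U$ and $R$ for the cumulative active and resting times,
$$
O\le\int_0^\infty e^{-\beta U}\sup_{R\ge x_2-x_1}e^{-\beta R}\varphi(x_2+fU-R)\,dU .
$$
A continuous bounded unimodal function is uniformly continuous. Hence the right side tends to $e^{-\beta x_2}\sup_{x\le x_1}g(x)/\beta$ as $f\to0$. Working at once gives $\varphi(x_2)/\beta$ in that limit, which is larger by (11).

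Neither comparison depends on the rule, so one small $f$ excludes all monotone rest rules.

**(ii)** Take $b=f_H=f_N=1$, $(\mu_H,r_H)=(1,2)$, $(\mu_N,r_N)=(2,1)$ and $c=\beta$, with $\beta$ small. Start at $x=0$.

We have $J(0,\cdot)=0$, $J(q,0)<0$ for small $q>0$, and $J(q,0)\ge q-\text{const}$. So at some $q(0)>0$ there is a subgradient with $p=1/2$. Along its costate, $1-p=e^{\beta t}/2$. Let $T$ be the time at which $p=-2$.

Put $\Gamma(p)=\max(0,\,2+p,\,2+2p)$ and $D=\varphi(x)(\eta-\Gamma(p)/2)$. The operator rests when $D>0$ and is active full time when $D<0$. Before $T$, (4) gives
$$
\dot D=\beta D+\tfrac12\varphi(x)\big(\beta m-x\,\Gamma(p)\big),\qquad
m=\begin{cases}4,&p>0,\\3,&p<0.\end{cases} \tag{12}
$$

After $T$, Lemma 1 forces $q=0$, and hence $\eta=0$. Thus $D(T)=0$. Before $T$ the backlog is positive, since otherwise $\eta=0$ and $\Gamma>0$ would force work on an empty queue.

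Suppose that the path obeys a monotone rest rule. As $q$ falls, $x^*(q)$ cannot fall. Therefore, if $x$ ever decreases before $T$, the path must begin with an interval of rest. In that case $x<0$, and (12) makes $D$ positive and increasing up to $T$, which is impossible. So $x$ is nondecreasing and $D\le0$ on $[0,T]$.

At almost every time with $D=0$, (12) gives $x=\beta m/\Gamma(p)$. This value exceeds $1.8\beta$ while $0<p<1/9$, and it is below $1.8\beta$ in the later period $-1/3<p<0$. Since $x$ is nondecreasing, the operator works full time throughout one of these two periods. Hence $x\ge\log(9/8)/\beta$ from the time $t_0$ at which $p=-1/3$ onward.

By (12) and $D(T)=0$,
$$
e^{-\beta t_0}D(t_0)=\frac12\int_{t_0}^Te^{-\beta t}\varphi(x)\big(x\,\Gamma(p)-3\beta\big)\,dt .
$$
On the first half of $[t_0,T]$ we have $p\ge-1$, so the last factor is at least $1$ for small $\beta$. On the second half it is at least $-3\beta$. The weight $e^{-\beta t}\varphi(x)$ is nonincreasing, so $D(t_0)>0$, a contradiction. $\square$
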